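# Realization-Independent $\mathcal H_2$ Reduction of Bilinear Systems with Quadratic Outputs: Sharp Output Bound, Optimality Conditions, and a Separation from Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_2$ norm used to reduce bilinear systems with quadratic outputs depends on the realization: it can be positive although the output vanishes identically. For mean-square stable systems we compute its infimum over all stable realizations of the same input–output map. The infimum is a Hilbert norm, is given by a geometrically convergent series of Gramian traces, and bounds the output with a sharp constant. We derive first-order optimality conditions for every convex combination of the squared errors in the two norms. The conditions of Faßbender, Gugercin and Peters are one endpoint of this family, and global minimizers exist except possibly at the other endpoint. For almost every system, each nonzero stable reduced model satisfying the known conditions can be perturbed, at the same order, to one with a strictly smaller sharp error bound. The gain can be arbitrarily large. For all $r\ge2$ and $0<\varepsilon<1$ there is an open set of systems for which every stable solution of the known conditions of order at most $r$ has relative worst-case output error at least $1-\varepsilon$ on inputs of energy at most one, whereas a solution of the new conditions of order two has error at most $\varepsilon$.

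**Key words.** $\mathcal H_2$ model order reduction, bilinear systems, quadratic outputs, optimality conditions, Volterra series

**MSC codes.** 93A15, 93B15, 93B40, 93C10

## 1. Introduction

A bilinear system with quadratic outputs (BQO system) has the state-space form

$$
\dot x=Ax+\sum_{k=1}^mN_kxu_k+Bu,\quad x(0)=0,\qquad y=Cx+\mathfrak M(x\otimes x). \tag{1.1}
$$

Here $A,N_k\in\mathbb R^{n\times n}$, $B=[b_1\dots b_m]\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$, and $\mathfrak M=[\operatorname{vec}M_1\dots\operatorname{vec}M_p]^T$ with symmetric $M_j\in\mathbb R^{n\times n}$. We write $\mathcal S$ for this system. It is a bilinear system if all $M_j$ vanish and a linear quadratic output (LQO) system if all $N_k$ vanish.

Model reduction asks for a system $\widehat{\mathcal S}$ of the same form and of order $r<n$ whose output $\widehat y$ is close to $y$. Its matrices carry hats. They usually come from a Petrov–Galerkin projection with $W^TV=I_r$:

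$$
\widehat A=W^TAV,\quad \widehat B=W^TB,\quad \widehat C=CV,\quad \widehat N_k=W^TN_kV,\quad \widehat M_j=V^TM_jV. \tag{1.2}
$$

First-order conditions for $\mathcal H_2$ optimality are known for linear [21], bilinear [22, 3, 12] and LQO systems [18]. Faßbender, Gugercin and Peters [10] unified them. They defined an $\mathcal H_2$ norm for BQO systems and, building on [17], bounded the output error by it. They then derived optimality conditions [10, Theorem 5.1] and showed that nondegenerate local minimizers are projections [10, Theorem 5.2]. Their subsequent paper [11] treats truncations of the same norm. The algorithms in [10, 11] and balanced truncation [9] all produce models of the form (1.2). The LQO methods in [4, 18, 20] produce LQO models.

Our starting point is that the norm of [10] is not determined by the input–output map. The system

$$
\dot x_1=-x_1+u,\qquad \dot x_2=-2x_2+x_1u,\qquad y=2x_2-x_1^2
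$$

satisfies the hypotheses of [10] and has $\|\mathcal S\|_{\mathcal H_2}^2=3/4$, yet $y\equiv0$ for every input. Thus the $\mathcal H_2$ error penalizes differences that no input can reveal. We remove this part of the error and extend [10, Theorem 5.1] accordingly. For mean-square stable systems we obtain the following results.

- We find an explicit formula for the infimum $\|\mathcal S\|_{\rm io}$ of the $\mathcal H_2$ norm over all stable realizations (Theorem 4.2).
- We bound the output error by $\|\mathcal S-\widehat{\mathcal S}\|_{\rm io}$ with the best possible input factor (Theorem 4.3).
- We derive optimality conditions for $\theta\|\mathcal S-\widehat{\mathcal S}\|_{\mathcal H_2}^2+(1-\theta)\|\mathcal S-\widehat{\mathcal S}\|_{\rm io}^2$, $0\le\theta\le1$ (Theorem 5.1). The case $\theta=1$ is [10, Theorem 5.1].
- We show that global minimizers exist for $\theta>0$ and that their error bounds decrease to the infimum as $\theta\downarrow0$ (Theorem 5.3).
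- We show that, for almost every system, no nonzero reduced model satisfying the conditions of [10] is stationary for the sharp bound (Theorem 5.4).
- We construct open sets of systems for which the true output errors of the two approaches differ by an arbitrarily large factor (Theorem 6.1).

Several tools are classical. Products of outputs of bilinear systems are again outputs of bilinear systems [5, 19], and their kernels multiply by the shuffle product [13]. We use Guichardet's description of Fock space [14]. Weighted Fock norms for Volterra series go back to de Figueiredo and Dwyer [7], and our minimal norm is an instance of Aronszajn's construction for sums and products of reproducing kernels [1]. The existence proof follows the weak compactness approach known for linear systems [2]. Pulch and Narayan [16] treated a quadratic output as an additional state, as we do in Section 6. A different error measure for LQO systems is studied in [15].

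Section 2 fixes notation and Section 3 introduces the matrix equations. Section 4 treats the norm and the output bound, Section 5 treats optimal reduction, and Section 6 contains two analytical examples.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\langle Y,Z\rangle=\operatorname{tr}(Y^TZ)$ for matrices. A system is called *stable* if it is mean-square stable. This means that $A$ is Hurwitz and that

$$
\mathcal T(Y)=\int_0^\infty e^{At}\sum_kN_kYN_k^Te^{A^Tt}\,dt
$$

has spectral radius less than one. Since $\mathcal T$ preserves the Loewner order, the latter holds exactly when $\mathcal T^i(I)\to0$. Stability is equivalent [6] to the existence of $Y>0$ with

$$
AY+YA^T+\sum_kN_kYN_k^T<0. \tag{2.1}
$$

Hence it is an open condition. The norm conditions assumed in [10] give $\|\mathcal T(I)\|<1$ and therefore imply it.

If $A$ and all $N_k$ are block triangular, the system is stable exactly when its diagonal blocks are. Indeed, the operators $\mathcal T$ of the two blocks are a restriction and a quotient of the full one. Conversely, a similarity makes the off-diagonal blocks arbitrarily small, and (2.1) applies. In particular, the error system $\mathcal S-\widehat{\mathcal S}$ of two stable systems is stable.

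Let $\Gamma$ be the set of finite nonempty configurations

$$
\gamma=\{(s_1,k_1),\dots,(s_i,k_i)\},\qquad 0<s_1<\dots<s_i,\quad k_l\in\{1,\dots,m\}.
$$

It carries Lebesgue measure in the lags $s_l$ and counting measure in the marks $k_l$. We put $|\gamma|=i$ and denote the corresponding part of $\Gamma$ by $\Gamma_i$. Splitting a product of two simplices according to the interleaving of their points gives the sum–integral formula

$$
\iint f(\alpha,\beta)\,d\alpha\,d\beta=\int\sum_{\alpha\sqcup\beta=\gamma}f(\alpha,\beta)\,d\gamma \tag{2.2}
$$

for nonnegative or integrable $f$. The sum runs over the $2^{|\gamma|}-2$ ordered splittings of $\gamma$ into nonempty parts.

The *state kernel* of (1.1) is

$$
\varphi(\gamma)=e^{As_1}N_{k_1}e^{A(s_2-s_1)}\cdots N_{k_{i-1}}e^{A(s_i-s_{i-1})}b_{k_i}.
$$

Up to a unimodular change of the time variables, the output kernels of [10] are

$$
h_C(\gamma)=C\varphi(\gamma),\qquad h_M(\alpha,\beta)=\mathfrak M(\varphi(\alpha)\otimes\varphi(\beta)).
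$$

We write $h_{\mathcal S}=(h_C,h_M)$. For $u\in L^2$ and $t\ge0$, put $v(s)=u(t-s)$ for $s\le t$ and $v(s)=0$ otherwise. With $\pi_v(\gamma)=\prod_lv_{k_l}(s_l)$, the Volterra series reads $x(t)=\int\varphi\,\pi_v\,d\gamma$. By (2.2),

$$
y(t)=\int g\,\pi_v\,d\gamma,\qquad g(\gamma):=h_C(\gamma)+\sum_{\alpha\sqcup\beta=\gamma}h_M(\alpha,\beta). \tag{2.3}
$$

For Hurwitz $A$, the input–output map determines $g$ almost everywhere. Indeed, scaling $u$ separates the degrees, and by polarization the functions $\pi_v|_{\Gamma_i}$ span a dense subspace of $L^2(\Gamma_i)$. Finally,

$$
\int_{\Gamma_i}\pi_v^2\,d\gamma=\|v\|_{L^2}^{2i}/i!. \tag{2.4}
$$

## 3. Gramians and generalized Sylvester and Lyapunov equations

Let $\mathcal H$ be the Hilbert space of pairs in $L^2(\Gamma;\mathbb R^p)\oplus L^2(\Gamma^2;\mathbb R^p)$ whose second component is symmetric. The inner product of [10, Definition 4.1] is $\langle\mathcal S,\widehat{\mathcal S}\rangle_{\mathcal H_2}=\langle h_{\mathcal S},h_{\widehat{\mathcal S}}\rangle_{\mathcal H}$. We first record that the formulas of [10, Theorems 3.4 and 4.2] hold for all stable systems.

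**Lemma 3.1.** *For stable $\mathcal S$ and $\widehat{\mathcal S}$, the operator $\mathcal L(X)=AX+X\widehat A^T+\sum_kN_kX\widehat N_k^T$ is invertible. The state kernels are square integrable, and $X=\int\varphi\widehat\varphi^Td\gamma$ satisfies*

$$
\mathcal L(X)+B\widehat B^T=0, \tag{3.1}
$$

$$
\langle\mathcal S,\widehat{\mathcal S}\rangle_{\mathcal H_2}=\operatorname{tr}(CX\widehat C^T)+\sum_j\operatorname{tr}(X^TM_jX\widehat M_j). \tag{3.2}
$$

*Proof.* Let $\mathcal T_\times$ be the restriction to the off-diagonal block of the operator $\mathcal T$ of the error system. Its spectral radius is less than one. With $\mathcal L_0(X)=AX+X\widehat A^T$ we have $\mathcal L=\mathcal L_0(I-\mathcal T_\times)$, so $\mathcal L$ is invertible. The integrals $X_i$ of $\varphi\widehat\varphi^T$ over $\Gamma_i$ satisfy $X_1=-\mathcal L_0^{-1}(B\widehat B^T)$ and $X_{i+1}=\mathcal T_\times(X_i)$. Summation gives square integrability (take the two systems equal) and (3.1). Inserting the kernels gives (3.2). ∎

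As in [10], let $\Pi$ be the solution of the adjoint equation

$$
A^T\Pi+\Pi\widehat A+\sum_kN_k^T\Pi\widehat N_k+2\sum_jM_jX\widehat M_j+C^T\widehat C=0. \tag{3.3}
$$

When $\mathcal S$ is replaced by $\widehat{\mathcal S}$, the solutions of (3.1) and (3.3) are denoted by $\widehat P$ and $\Psi$. Both are positive semidefinite, because $-\mathcal L^{-1}$ and its adjoint then preserve positive semidefiniteness.

To compute with $g$, we lift the system. For a square matrix $K$ and a vector $b$, put

$$
\Lambda(K,b)=\begin{bmatrix}K&0\\ b\otimes I+I\otimes b&K\otimes I+I\otimes K\end{bmatrix}.
$$

By the product rule, $(x,x\otimes x)$ is the state, and $y$ the output, of the bilinear system

$$
\mathbf A=\Lambda(A,0),\qquad \mathbf N_k=\Lambda(N_k,b_k),\qquad \mathbf B=\begin{bmatrix}B\\0\end{bmatrix},\qquad \mathbf C=[\,C\ \ \mathfrak M\,].
$$

Its output kernel is therefore $g$. The lift need not be stable, but a fixed scaling makes it so.

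**Lemma 3.2.** *If $\mathcal S$ is stable and $0\le\sigma\le1/2$, then the bilinear system with matrices $\mathbf A,\sqrt\sigma\mathbf N_k,\sqrt\sigma\mathbf B,\mathbf C$ is stable.*

*Proof.* It suffices to treat the diagonal blocks. Take $Y$ from (2.1) and call the left-hand side of (2.1) $R$. The same $Y$ works for the first block. For the second block take $Z=Y\otimes Y$. With $F=N_k\otimes I$ and $G=I\otimes N_k$,

$$
\sigma(F+G)Z(F+G)^T\le FZF^T+GZG^T.
$$

So the left-hand side of (2.1) for this block is at most $R\otimes Y+Y\otimes R<0$. ∎

Consequently, for $0\le\sigma\le1/2$ the equations

$$
\begin{aligned}
\mathbf A\mathbf X_\sigma+\mathbf X_\sigma\widehat{\mathbf A}^T+\sigma\sum_k\mathbf N_k\mathbf X_\sigma\widehat{\mathbf N}_k^T+\sigma\mathbf B\widehat{\mathbf B}^T&=0,\\
\mathbf A^T\boldsymbol\Pi_\sigma+\boldsymbol\Pi_\sigma\widehat{\mathbf A}+\sigma\sum_k\mathbf N_k^T\boldsymbol\Pi_\sigma\widehat{\mathbf N}_k+\mathbf C^T\widehat{\mathbf C}&=0
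\end{aligned} \tag{3.4}
$$

have unique solutions. When $\mathcal S$ is replaced by $\widehat{\mathcal S}$, we call them $\widehat{\mathbf P}_\sigma$ and $\boldsymbol\Psi_\sigma$. Lemma 3.1, applied to the scaled lifts, gives

$$
\operatorname{tr}(\mathbf C\mathbf X_\sigma\widehat{\mathbf C}^T)=\int\sigma^{|\gamma|}g^T\widehat g\,d\gamma. \tag{3.5}
$$

From now on, $\sum_\sigma$ denotes summation over $\sigma=2^{-l}$, $l=1,2,\dots$.

## 4. Realization-independent $\mathcal H_2$ analysis

### 4.1. Inner product and norm

**Definition 4.1.** Let $w(\gamma)=2^{|\gamma|}-1$. The *input–output inner product* and *norm* of stable BQO systems are

$$
\langle\mathcal S,\widehat{\mathcal S}\rangle_{\rm io}=\int\frac{g(\gamma)^T\widehat g(\gamma)}{w(\gamma)}\,d\gamma,\qquad \|\mathcal S\|_{\rm io}^2=\langle\mathcal S,\mathcal S\rangle_{\rm io}.
$$

These quantities depend only on the input–output maps. The next theorem shows that they are finite and explains the weight.

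**Theorem 4.2.** *Let $\mathcal S$ and $\widehat{\mathcal S}$ be stable. Then*

$$
\|\mathcal S\|_{\rm io}=\inf\|\mathcal S'\|_{\mathcal H_2}, \tag{4.1}
$$

*where $\mathcal S'$ ranges over all stable BQO systems of finite order with the same input–output map as $\mathcal S$. Moreover,*

$$
\langle\mathcal S,\widehat{\mathcal S}\rangle_{\rm io}=\sum_\sigma\operatorname{tr}(\mathbf C\mathbf X_\sigma\widehat{\mathbf C}^T). \tag{4.2}
$$

*For $\widehat{\mathcal S}=\mathcal S$, the first $L$ terms give $\|\mathcal S\|_{\rm io}^2$ with relative error at most $2^{-L}$.*

*Proof.* By (2.2), every $h\in\mathcal H$ satisfies

$$
\|h\|^2=\int\Big(|h_C(\gamma)|^2+\sum_{\alpha\sqcup\beta=\gamma}|h_M(\alpha,\beta)|^2\Big)d\gamma.
$$

Thus $h$ has $w(\gamma)$ values above each $\gamma$, and their sum is $g(\gamma)$. Replacing each value by the mean $g(\gamma)/w(\gamma)$ defines an orthogonal projection $\mathcal P$ on $\mathcal H$, and

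$$
\|\mathcal S\|_{\rm io}=\|\mathcal Ph_{\mathcal S}\|. \tag{4.3}
$$

This proves "$\le$" in (4.1).

Let $\mathcal Z$ be the linear space of kernel pairs of stable systems with identically zero output. For "$\ge$" it suffices to show that $\mathcal Z$ is dense in $\ker\mathcal P$. Then $\mathcal Ph_{\mathcal S}$ is a limit of elements of $h_{\mathcal S}+\mathcal Z$, and these are kernel pairs of admissible systems $\mathcal S'$.

Given marks $k_1,\dots,k_i$ and numbers $\lambda_1,\dots,\lambda_i>0$, consider the chain

$$
\dot z_1=-\lambda_iz_1+u_{k_i},\qquad \dot z_{l+1}=-\lambda_{i-l}z_{l+1}+z_lu_{k_{i-l}}\quad(1\le l<i).
$$

The kernel of its last state is $\prod_le^{-\lambda_l(s_l-s_{l-1})}$, with $s_0=0$, on configurations with these marks, and zero elsewhere. Decaying exponentials span a dense subspace of $L^2(0,\infty)$. Hence these *chain kernels* span a dense subspace of $L^2(\Gamma)$.

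Take two chains with last states $z,z'$ and kernels $f,f'$, and lift their direct sum. In the lift, $\mathbf A$ is negative diagonal and every $\mathbf N_k$ is strictly lower triangular, so the lift is stable without scaling. It has a state $z''$ that equals $zz'$. For $c\in\mathbb R^p$, equip it with the output $c(zz'-z'')\equiv0$. The resulting element of $\mathcal Z$ is

$$
\Big(-c\sum_{\alpha\sqcup\beta=\gamma}f(\alpha)f'(\beta),\ \ \tfrac c2(f\otimes f'+f'\otimes f)\Big).
$$

If $h\perp\mathcal Z$, then (2.2) gives

$$
\iint\big(h_M(\alpha,\beta)-h_C(\alpha\cup\beta)\big)f(\alpha)f'(\beta)\,d\alpha\,d\beta=0
$$

for all chain kernels $f,f'$. The bracket is square integrable on each $\Gamma_i\times\Gamma_j$, so it vanishes. This means $h=\mathcal Ph$. Hence $\mathcal Z^\perp\subset\operatorname{ran}\mathcal P$, which is the required density.

Finally, $\sum_{l>L}2^{-li}=2^{-Li}/(2^i-1)$ for $L\ge0$ and $i\ge1$. Together with (3.5), this gives (4.2) and the truncation estimate. ∎

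### 4.2. Bounding the output

**Theorem 4.3.** *Let $\mathcal S$ and $\widehat{\mathcal S}$ be stable, $u\in L^2$, $t\ge0$, and $E=\int_0^t|u|^2ds$. Then*

$$
|y(t)-\widehat y(t)|^2\le(e^{2E}-e^E)\,\|\mathcal S-\widehat{\mathcal S}\|_{\rm io}^2. \tag{4.4}
$$

*For each $u$ and $t$, no smaller factor is valid for all stable systems, even if $\|\cdot\|_{\rm io}$ is replaced by $\|\cdot\|_{\mathcal H_2}$.*

*Proof.* Apply the Cauchy–Schwarz inequality to (2.3) for the error system. By (2.4),

$$
\int w\,\pi_v^2\,d\gamma=\sum_{i\ge1}(2^i-1)\frac{E^i}{i!}=e^{2E}-e^E,
$$

which proves (4.4).

For sharpness take $\widehat{\mathcal S}=0$. The first output is $y_1(t)=\langle h_{\mathcal S},(e_1\pi_v,e_1\,\pi_v\otimes\pi_v)\rangle_{\mathcal H}$. This functional has squared norm $(e^E-1)+(e^E-1)^2=e^{2E}-e^E$. The kernel pairs of stable systems form a linear space, which is dense in $\mathcal H$ because it contains those of the outputs $cz$ and $czz'$ of chains. ∎

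If every input channel enters the error system bilinearly, [10, Corollary 4.8] gives the bound $(Ee^E+E^2e^{2E})\|\mathcal S-\widehat{\mathcal S}\|_{\mathcal H_2}^2$. Since $e^E-1<Ee^E$ for $E>0$, (4.4) improves both factors.

**Remark 4.4.** The exponents in [10] involve only the part $u^0$ of the input that belongs to nonzero $N_k$. Our argument allows the same refinement. Call $\gamma$ admissible if $N_{k_l}\ne0$ for all $l<|\gamma|$; otherwise $\varphi(\gamma)=0$. Let $w_0(\gamma)$ count the terms of $g(\gamma)$ in (2.3) whose arguments are admissible. Then

$$
|y(t)|^2\le(\kappa+\kappa^2)\int_{w_0>0}\frac{|g|^2}{w_0}\,d\gamma,\qquad \kappa=\int_0^\infty|v(s)|^2e^{\int_0^s|v^0|^2}ds.
$$

The integral is at most $\|\mathcal S\|_{\mathcal H_2}^2$ by Cauchy–Schwarz, and $\kappa\le\|u\|_{L^2}^2e^{\|u^0\|_{L^2}^2}$. This implies [10, Theorem 4.7] in all cases. We use $w$ below because the reduced model may have $\widehat N_k\neq0$ when $N_k=0$.

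## 5. Optimal reduction for BQO systems

Fix a stable $\mathcal S$. On the open set of stable systems of order $r$, consider

$$
J_\theta(\widehat{\mathcal S})=\theta\,\|\mathcal S-\widehat{\mathcal S}\|_{\mathcal H_2}^2+(1-\theta)\,\|\mathcal S-\widehat{\mathcal S}\|_{\rm io}^2,\qquad0\le\theta\le1. \tag{5.1}
$$

Since $J_0\le J_\theta\le J_1$, every $J_\theta$ bounds the output error through (4.4). By (4.3), $\theta$ is the weight given to the part of the error that does not affect the output.

### 5.1. Optimality conditions

Index the lifted reduced state by $a$ and $(a,b)$, where $1\le a,b\le r$. For a square matrix $\mathbf R$ of size $r+r^2$ define

$$
\tau(\mathbf R)_{ab}=\mathbf R_{a,b}+\sum_c\big(\mathbf R_{(a,c),(b,c)}+\mathbf R_{(c,a),(c,b)}\big),\qquad
\varrho(\mathbf R)_a=\sum_c\big(\mathbf R_{(a,c),c}+\mathbf R_{(c,a),c}\big).
$$

These partial traces form the adjoint of $\Lambda$, that is, $\langle\mathbf R,\Lambda(K,b)\rangle=\langle\tau(\mathbf R),K\rangle+\varrho(\mathbf R)^Tb$. From the solutions of (3.4) form

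$$
\begin{aligned}
\mathbf R_A&=\sum_\sigma\big(\boldsymbol\Psi_\sigma\widehat{\mathbf P}_\sigma-\boldsymbol\Pi_\sigma^T\mathbf X_\sigma\big),&
\mathbf R_B&=\sum_\sigma\sigma\big(\boldsymbol\Psi_\sigma\widehat{\mathbf B}-\boldsymbol\Pi_\sigma^T\mathbf B\big),\\
\mathbf R_k&=\sum_\sigma\sigma\big(\boldsymbol\Psi_\sigma\widehat{\mathbf N}_k\widehat{\mathbf P}_\sigma-\boldsymbol\Pi_\sigma^T\mathbf N_k\mathbf X_\sigma\big),&
\mathbf R_C&=\sum_\sigma\big(\widehat{\mathbf C}\widehat{\mathbf P}_\sigma-\mathbf C\mathbf X_\sigma\big).
\end{aligned}
$$

Let $R_{M,j}$ be the $r\times r$ matrix with entries $(\mathbf R_C)_{j,(a,b)}$.

**Theorem 5.1.** *Let $\mathcal S$ be stable and $0\le\theta\le1$. The four series converge geometrically, and $J_\theta$ is continuously differentiable. A stable $\widehat{\mathcal S}$ is stationary for $J_\theta$ if and only if, for all $k$ and $j$,*

$$
\begin{aligned}
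0&=\theta\,(\Psi\widehat P-\Pi^TX)+(1-\theta)\,\tau(\mathbf R_A),\\
0&=\theta\,(\Psi\widehat B-\Pi^TB)+(1-\theta)\big([I_r\ 0]\mathbf R_B+[\varrho(\mathbf R_1)\dots\varrho(\mathbf R_m)]\big),\\
0&=\theta\,(\Psi\widehat N_k\widehat P-\Pi^TN_kX)+(1-\theta)\,\tau(\mathbf R_k),\\
0&=\theta\,(\widehat C\widehat P-CX)+(1-\theta)\,\mathbf R_C[I_r\ 0]^T,\\
0&=\theta\,(\widehat P\widehat M_j\widehat P-X^TM_jX)+(1-\theta)\,R_{M,j}.
\end{aligned} \tag{5.2}
$$

*The right-hand sides are one half of the gradients of $J_\theta$ with respect to $\widehat A,\widehat B,\widehat N_k,\widehat C,\widehat M_j$. In particular, every local minimizer satisfies (5.2).*

For $\theta=1$, these are the conditions of [10, Theorem 5.1].

*Proof.* Vary $\widehat{\mathcal S}$ in (3.2):

$$
\delta\langle\mathcal S,\widehat{\mathcal S}\rangle_{\mathcal H_2}=\langle CX,\delta\widehat C\rangle+\sum_j\langle X^TM_jX,\delta\widehat M_j\rangle+\Big\langle C^T\widehat C+2\sum_jM_jX\widehat M_j,\ \delta X\Big\rangle.
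$$

By (3.3), the last term is $\langle\Pi,-\mathcal L(\delta X)\rangle$. Differentiating (3.1) turns it into

$$
\langle\Pi^TX,\delta\widehat A\rangle+\sum_k\langle\Pi^TN_kX,\delta\widehat N_k\rangle+\langle\Pi^TB,\delta\widehat B\rangle.
$$

By symmetry of the inner product, $\delta\|\widehat{\mathcal S}\|_{\mathcal H_2}^2$ is twice the whole expression with $\mathcal S$ replaced by $\widehat{\mathcal S}$. This gives the gradient of $J_1$.

By (4.2), $J_0$ is the sum over $\sigma$ of the squared $\mathcal H_2$ distances of the scaled lifts. The operators in (3.4) are continuous in $(\sigma,\widehat{\mathcal S})$ and invertible for $0\le\sigma\le1/2$. Hence, locally uniformly in $\widehat{\mathcal S}$, the matrices $\mathbf X_\sigma,\widehat{\mathbf P}_\sigma$ are $O(\sigma)$ and $\boldsymbol\Pi_\sigma,\boldsymbol\Psi_\sigma$ are bounded. So the four series converge geometrically and locally uniformly. We may therefore apply the preceding computation to each pair of scaled lifts and sum:

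$$
\tfrac12\delta J_0=\langle\mathbf R_A,\delta\widehat{\mathbf A}\rangle+\sum_k\langle\mathbf R_k,\delta\widehat{\mathbf N}_k\rangle+\langle\mathbf R_B,\delta\widehat{\mathbf B}\rangle+\langle\mathbf R_C,\delta\widehat{\mathbf C}\rangle.
$$

Now insert $\delta\widehat{\mathbf A}=\Lambda(\delta\widehat A,0)$, $\delta\widehat{\mathbf N}_k=\Lambda(\delta\widehat N_k,\delta\widehat b_k)$, $\delta\widehat{\mathbf B}=[I_r\ 0]^T\delta\widehat B$ and $\delta\widehat{\mathbf C}=[\delta\widehat C\ \ \delta\widehat{\mathfrak M}]$. This yields the terms multiplied by $1-\theta$. The matrix $R_{M,j}$ is symmetric, because the lifted states with indices $(a,b)$ and $(b,a)$ coincide. So the restriction to symmetric $\widehat M_j$ does not alter the last gradient. ∎

### 5.2. Existence of optimal models

Write $\gamma=(s,k;\gamma')$, where $(s,k)$ is the point of smallest lag and $\gamma'$ is the remaining, possibly empty, configuration shifted by $-s$. A state kernel is determined by the recursion

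$$
\varphi(s,k;\emptyset)=e^{As}b_k,\qquad\varphi(s,k;\gamma')=e^{As}N_k\varphi(\gamma'). \tag{5.3}
$$

Define bounded operators on $L^2(\Gamma)$ by

$$
(U_tf)(s,k;\gamma')=f(s+t,k;\gamma'),\qquad(D_kf)(\gamma)=\int_0^\infty e^{-s}f(s,k;\gamma)\,ds.
$$

**Lemma 5.2.** *The components of the state kernel of a stable system span a space invariant under all $U_t$, $t\geq 0$, and all $D_k$. Conversely, every invariant subspace $\mathcal K\subset L^2(\Gamma)$ of finite dimension $q\ge1$ arises in this way from a stable system of order $q$.*

*Proof.* By (5.3), $U_t\varphi=e^{At}\varphi$ and $D_k\varphi=(I-A)^{-1}N_k\varphi$.

Conversely, let the column $\psi$ list an orthonormal basis of $\mathcal K$. The semigroup $U_t$ is strongly continuous and tends strongly to zero. Hence $U_t\psi=e^{At}\psi$ with a Hurwitz matrix $A$. The function $s\mapsto e^{-As}\psi(s,k;\cdot)$ is then translation invariant, so it equals a constant $\psi_k\in(\mathbb R\oplus L^2(\Gamma))^q$ almost everywhere.

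Put $b_k=\psi_k(\emptyset)$. The components of $D_k\psi=(I-A)^{-1}\psi_k|_\Gamma$ lie in $\mathcal K$, so $\psi_k|_\Gamma=N_k\psi$ for some matrix $N_k$. Thus $\psi$ satisfies (5.3). It follows that $\mathcal T^i(I)=\int_{|\gamma|>i}\psi\psi^Td\gamma\to0$, which proves stability. ∎

**Theorem 5.3.** *Let $\mathcal S$ be stable and $r\ge1$. For every $0<\theta\le1$, the function $J_\theta$ has a global minimizer $\widehat{\mathcal S}_\theta$ among the stable systems of order $r$. For any choice of minimizers, $J_0(\widehat{\mathcal S}_\theta)$ is nondecreasing in $\theta$ and tends to $\inf J_0$ as $\theta\downarrow0$.*

*Proof.* Take a minimizing sequence. Its kernel pairs $h_\nu$ are bounded because $\theta>0$. Let $\psi_\nu$ list an orthonormal basis of the space $\mathcal K_\nu$ spanned by the components of the $\nu$th state kernel. We may assume that $\dim\mathcal K_\nu\le r$ is constant. Then

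$$
h_\nu=\big(C_\nu\psi_\nu,\ \mathfrak M_\nu(\psi_\nu\otimes\psi_\nu)\big),\qquad\|h_\nu\|^2=\|C_\nu\|_F^2+\|\mathfrak M_\nu\|_F^2.
$$

Along a subsequence, $C_\nu\to C_*$, $\mathfrak M_\nu\to\mathfrak M_*$, and $\psi_\nu\rightharpoonup\psi$ weakly. Testing against product functions shows that $h_\nu\rightharpoonup h_*=(C_*\psi,\mathfrak M_*(\psi\otimes\psi))$.

Let $\mathcal K$ be spanned by the functions $L\psi_a$, where $\psi_a$ is a component of $\psi$ and $L$ is a finite, possibly empty, product of operators $U_t$ and $D_k$. Take any $r+1$ such functions $L_i\psi_{a_i}$. The functions $L_i\psi_{\nu,a_i}$ lie in $\mathcal K_\nu$, so they satisfy a linear relation with a unit coefficient vector. Along a subsequence these vectors converge, and the relation passes to the weak limit. Hence $\dim\mathcal K\le r$.

By Lemma 5.2, $h_*$ is the kernel pair of a stable system of order at most $r$; if $\mathcal K=\{0\}$, take the zero system. Adding unreachable stable states makes the order exactly $r$. By (4.3), $J_\theta$ is a continuous convex function of the kernel pair, hence weakly lower semicontinuous. So this system is a minimizer.

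Write $J_\theta=J_0+\theta(J_1-J_0)$ and let $\theta<\theta'$. Multiply $J_\theta(\widehat{\mathcal S}_\theta)\le J_\theta(\widehat{\mathcal S}_{\theta'})$ by $\theta'$, multiply $J_{\theta'}(\widehat{\mathcal S}_{\theta'})\le J_{\theta'}(\widehat{\mathcal S}_\theta)$ by $\theta$, and add. This gives $J_0(\widehat{\mathcal S}_\theta)\le J_0(\widehat{\mathcal S}_{\theta'})$. Finally, $J_0(\widehat{\mathcal S}_\theta)\le J_\theta(\widehat{\mathcal S})\to J_0(\widehat{\mathcal S})$ for each fixed $\widehat{\mathcal S}$. ∎

For $\theta=0$ a minimizer need not exist; see Section 6.2.

### 5.3. Generic strict improvement

**Theorem 5.4.** *Let $n\ge2$ and $m,p\ge1$. For Lebesgue-almost every stable $\mathcal S$ of order $n$, no stable $\widehat{\mathcal S}$ of order $r<n$ with $\|\widehat{\mathcal S}\|_{\mathcal H_2}\ne0$ satisfies (5.2) for two different values of $\theta$. In particular, if such an $\widehat{\mathcal S}$ satisfies (5.2) for $\theta=1$, then there are stable systems $\widehat{\mathcal S}'$ of order $r$, arbitrarily close to it, with*

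$$
\|\mathcal S-\widehat{\mathcal S}'\|_{\rm io}<\|\mathcal S-\widehat{\mathcal S}\|_{\rm io}<\|\mathcal S-\widehat{\mathcal S}\|_{\mathcal H_2}. \tag{5.4}
$$

*Proof.* Call $\mathcal S$ exceptional if such an $\widehat{\mathcal S}$ is stationary for two values of $\theta$. It is then stationary for both $J_0$ and $J_1$.

*Step 1: we may assume $\widehat P>0$ and $\Psi>0$.* Let $\widehat Pz=0$. Evaluating the quadratic form of the equation for $\widehat P$ at $z$ gives $\widehat B^Tz=0$ and $\widehat P\widehat N_k^Tz=0$. Applying the equation to $z$ then gives $\widehat P\widehat A^Tz=0$. So $\operatorname{ran}\widehat P$ contains $\operatorname{ran}\widehat B$ and is invariant under $\widehat A$ and all $\widehat N_k$. If $\widehat P>0$, the same argument shows that $\ker\Psi$ is invariant and is annihilated by $\widehat C$ and all $\widehat M_j$.

If either matrix is singular, we thus obtain a block triangular form in which one diagonal subsystem has the same kernel pair as $\widehat{\mathcal S}$. This remains true when the entries of that subsystem are varied. Hence the subsystem is stable and stationary for $J_0$ and $J_1$. We repeat the reduction. Since $h_{\widehat{\mathcal S}}\ne0$, it stops at some order $r\ge1$.

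*Step 2: a parametrization.* Put $V=X\widehat P^{-1}$ and $W=\Pi\Psi^{-1}$. As in [10, Theorem 5.2], the conditions for $\theta=1$ give $W^TV=I$ and the last four formulas in (1.2). Comparing $W^T$ times (3.1) with the equation for $\widehat P$ gives the first.

Choose $T=[T_1\ T_2]$ whose blocks are bases of $\operatorname{ran}V$ and $\ker W^T$, each containing an identity matrix as a maximal square submatrix. Such matrices $T$ lie in finitely many affine spaces of dimension $2r(n-r)$. After a similarity transformation of $\widehat{\mathcal S}$, we have $V=T_1$.

In the coordinates $T^{-1}x$, we have $V=W=[I_r\ 0]^T$. So $\widehat{\mathcal S}$ is the leading block of $\mathcal S$, and the lower block rows of (3.1) and (3.3) read

$$
\begin{aligned}
A_{21}\widehat P&=-\sum_kN_{k,21}\widehat P\widehat N_k^T-B_2\widehat B^T,\\
A_{12}^T\Psi&=-\sum_kN_{k,12}^T\Psi\widehat N_k-2\sum_jM_{j,21}\widehat P\widehat M_j-C_2^T\widehat C.
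\end{aligned} \tag{5.5}
$$

Let $\zeta\in\mathbb R^d$ collect all free entries of the transformed system except those of $A_{12}$ and $A_{21}$. By (5.5), the transformed system $\mathcal S(\zeta)$ and its leading block $\widehat{\mathcal S}(\zeta)$ are rational functions of $\zeta$. The space of all systems of order $n$ has dimension $d+2r(n-r)$.

*Step 3: an analytic obstruction.* Let $F(\zeta)=2\operatorname{tr}\tau(\mathbf R_1)$, formed for the pair $\mathcal S(\zeta),\widehat{\mathcal S}(\zeta)$. For a stable pair, this is the derivative of $J_0$ in the direction $\delta\widehat N_1=I_r$. So $F(\zeta)=0$ in the exceptional case.

Now allow $\zeta\in\mathbb C^d$, keeping transposes without conjugation. Let $\Omega_0$ be the Zariski open set where the following are invertible: the Lyapunov operator of $\widehat{\mathcal S}(\zeta)$, the matrices $\widehat P$ and $\Psi$, and the operators defining $\mathbf X_0$ and $\widehat{\mathbf P}_0$. Let $\Omega\subset\Omega_0$ be the set where the operators defining $\mathbf X_\sigma$ and $\widehat{\mathbf P}_\sigma$ are also invertible for all $\sigma=2^{-l}$. By Lemmas 3.1 and 3.2, $\Omega$ contains every real $\zeta$ that gives a stable pair with $\widehat P,\Psi>0$.

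Near each point of $\Omega_0$, these operators are uniformly invertible for small $\sigma$. Hence only finitely many $l$ impose a condition locally, and the terms of the series for $F$ are $O(\sigma)$. Therefore $\Omega_0\setminus\Omega$ is an analytic subset of $\Omega_0$, and $F$ is holomorphic on $\Omega$. Step 4 shows that $\Omega$ is nonempty. Being the complement of a proper analytic subset in the connected set $\Omega_0$, it is connected.

*Step 4: $F\not\equiv0$.* Take $\widehat A=-\operatorname{diag}(1,\dots,r)$, and let the first column of $\widehat B$ and the first row of $\widehat C$ consist of ones. Take $A_{22}=-I$, $B_2=e_1e_1^T$, $M_1=e_{r+1}e_{r+1}^T$, and set all other entries of $\zeta$ to zero. Then $\widehat P=\Psi=[1/(a+b)]_{a,b}>0$, and (5.5) gives $A_{12}=0$. Both systems are stable, so $\zeta\in\Omega$.

The output error is $x_{r+1}^2e_1$. Here $x_{r+1}$ is the convolution of $u_1$ with an exponentially decaying function $f$ satisfying $f(0)=1$. Put $H(s)=\int_0^sf$ and $\chi(s)=\sum_{a=1}^re^{-as}$. With $\widehat N_1=\epsilon I$, the reduced kernel is $\epsilon^{i-1}\chi(s_i)e_1$ when all marks equal $1$, and zero otherwise. Hence

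$$
J_0=\frac13\iint_{s_1<s_2}\big(2f(s_1)f(s_2)-\epsilon\chi(s_2)\big)^2ds_1ds_2+O(\epsilon^4),
$$

and

$$
F(\zeta)=-\frac23\int_0^\infty(H^2)'\chi\,ds=\frac23\int_0^\infty H^2\chi'\,ds<0.
$$

*Step 5: conclusion.* The real zeros of a nonzero holomorphic function on a connected open subset of $\mathbb C^d$ form a null set in $\mathbb R^d$. By Step 2, every exceptional system is the image of a pair $(T,\zeta)$ with $F(\zeta)=0$ under one of finitely many smooth maps between open subsets of spaces of equal dimension. Such maps preserve null sets. The union over $1\le r<n$ proves the first claim.

For nonexceptional $\mathcal S$ and $\widehat{\mathcal S}$ as in the second claim, $\nabla J_1=0$ and $\nabla J_0\ne0$. A short gradient step gives the first inequality in (5.4). The nonnegative function $J_1-J_0$ has a nonzero gradient at $\widehat{\mathcal S}$, so it is positive there. This is the second inequality. ∎

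## 6. Analytical examples

### 6.1. Energy of a bank of oscillators

Theorem 5.4 compares error bounds. We now compare true output errors, measured by

$$
G(\mathcal S)=\sup\{|y(t)|:\ t\ge0,\ \|u\|_{L^2}\le1\}.
$$

This is a seminorm, and (4.4) gives $G(\mathcal S)\le3\|\mathcal S\|_{\rm io}\le3\|\mathcal S\|_{\mathcal H_2}$.

**Theorem 6.1.** *Let $r\ge2$ and $0<\varepsilon<1$. There exist $n>r$, $\theta_0>0$, and a nonempty open set $\mathcal U$ of stable BQO systems of order $n$ with $m=p=1$, such that every $\mathcal S\in\mathcal U$ has $G(\mathcal S)>0$ and the following properties.*

*(a) Every stable $\widehat{\mathcal S}$ of order at most $r$ that satisfies (5.2) with $\theta=1$ has $G(\mathcal S-\widehat{\mathcal S})\ge(1-\varepsilon)G(\mathcal S)$.*

*(b) For $0<\theta\le\theta_0$, every global minimizer $\widehat{\mathcal S}_\theta$ of $J_\theta$ of order two has $G(\mathcal S-\widehat{\mathcal S}_\theta)\le\varepsilon G(\mathcal S)$.*

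*Moreover, $\mathcal U$ contains an LQO system for which the inequality in (a) holds for all LQO models of order at most $r$, and hence for all projections (1.2) of order at most $r$.*

*Proof.* Put $\eta=\varepsilon/14$. For $a>0$, the stable system $\mathcal S_*$ given by

$$
\dot z_1=-(a+1)z_1+u,\qquad\dot z_2=-2z_2+z_1u,\qquad y=az_2
$$

has output $\langle v,Q_av\rangle$, where $Q_a$ is the integral operator on $L^2(0,\infty)$ with kernel

$$
Q_a(s,s')=\tfrac a2\,e^{-s-s'}e^{-a|s-s'|}.
$$

Convolution with $\frac a2e^{-a|s|}$ has Fourier multiplier $a^2/(a^2+\omega^2)$. Hence $0\le Q_a\le I$, and $Q_a$ converges strongly to multiplication by $e^{-2s}$ as $a\to\infty$. Choose $\delta>0$ with $e^{-2\delta}>1-\eta$ and a subspace $\mathcal V\subset L^2(0,\delta)$ of dimension $r+1$. Fix $a$ so large that $\langle v,Q_av\rangle\ge1-\eta$ for all unit vectors $v\in\mathcal V$.

Next, let $\mathcal S_0$ be the stable LQO system

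$$
\dot x_j=\begin{bmatrix}-1&\omega_j\\-\omega_j&-1\end{bmatrix}x_j+\begin{bmatrix}\sqrt{c_j}\\0\end{bmatrix}u\quad(1\le j\le n/2),\qquad y=\frac a2\sum_j|x_j|^2,
$$

where $c_j>0$ and $\sum_jc_j=1$. Its output is $\langle v,Qv\rangle$ with

$$
Q(s,s')=\tfrac a2\,e^{-s-s'}\sum_jc_j\cos\omega_j(s-s').
$$

The function $e^{-a|s|}$ is the characteristic function of a Cauchy distribution, which is a weak limit of finitely supported probability measures. By dominated convergence, we can choose $n,c_j,\omega_j$ with $\|Q-Q_a\|_{L^2}<\eta$. Then

$$
\|\mathcal S_0-\mathcal S_*\|_{\rm io}=\sqrt{2/3}\,\|Q-Q_a\|_{L^2}<\eta,\qquad G(\mathcal S_0)\le1+\eta.
$$

Let $\mathcal S_L$ be any LQO system of order at most $r$, stable or not. Since $\dim\mathcal V=r+1$, there is a unit vector $v\in\mathcal V$ such that the input $v(\delta-\cdot)$ brings the state of $\mathcal S_L$ to zero at time $\delta$. Hence

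$$
G(\mathcal S_0-\mathcal S_L)\ge\langle v,Qv\rangle\ge1-2\eta. \tag{6.1}
$$

In particular, $G(\mathcal S_0)\ge1-2\eta$ and $n>r$.

For any stable system, decompose $h_{\mathcal S}=\sum_{i\ge0}h^{[i]}$ orthogonally, where $h^{[i]}$ collects the kernels with exactly $i$ factors $N_1$. Put $\nu(\mathcal S)^2=\sum_ii\|h^{[i]}\|^2$. Replacing $N_1$ by $\lambda N_1$ multiplies $h^{[i]}$ by $\lambda^i$ and preserves stability for $\lambda$ near one. So $2\nu^2$ is the derivative of the squared $\mathcal H_2$ norm at $\lambda=1$. By Lemma 3.1, $\nu$ is finite and continuous. Define

$$
\mathcal U=\{\mathcal S\text{ stable of order }n:\ \|\mathcal S-\mathcal S_0\|_{\mathcal H_2}<\eta,\ \nu(\mathcal S)<\eta\}.
$$

This set is open and contains $\mathcal S_0$. On it, $1-5\eta\le G(\mathcal S)\le1+4\eta$.

(a) Replacing $\widehat N_1$ by $\lambda\widehat N_1$ gives $J_1=\sum_i\|h^{[i]}-\lambda^i\widehat h^{[i]}\|^2$. Stationarity at $\lambda=1$ yields

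$$
\nu(\widehat{\mathcal S})^2=\sum_ii\langle h^{[i]},\widehat h^{[i]}\rangle\le\nu(\mathcal S)\,\nu(\widehat{\mathcal S}).
$$

Let $\mathcal S_L$ be $\widehat{\mathcal S}$ with $\widehat N_1$ set to zero. Then $\|\widehat{\mathcal S}-\mathcal S_L\|_{\mathcal H_2}\le\nu(\widehat{\mathcal S})<\eta$. With (6.1),

$$
G(\mathcal S-\widehat{\mathcal S})\ge G(\mathcal S_0-\mathcal S_L)-6\eta\ge1-8\eta\ge(1-\varepsilon)(1+4\eta).
$$

This proves (a). The final assertion follows from (6.1) in the same way.

(b) On $\mathcal U$ we have $J_0(\mathcal S_*)\le4\eta^2$, and $J_1(\mathcal S_*)$ is bounded. So there is $\theta_0>0$ with $J_\theta(\mathcal S_*)\le9\eta^2$ for all $\theta\le\theta_0$ and $\mathcal S\in\mathcal U$. Then $J_0(\widehat{\mathcal S}_\theta)\le9\eta^2$, and

$$
G(\mathcal S-\widehat{\mathcal S}_\theta)\le9\eta\le\varepsilon(1-5\eta)\le\varepsilon G(\mathcal S).\qquad∎
$$

Part (a) includes the global minimizers of the $\mathcal H_2$ error of [10]. The final assertion covers balanced truncation [9], the algorithms of [10, 11], and the LQO methods of [4, 18, 20].

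### 6.2. A resonant cascade

The restriction $\theta>0$ in Theorem 5.3 cannot be dropped. The effect resembles the failure of best low-rank tensor approximation [8]. For $\epsilon\ge0$, let $\mathcal S_\epsilon$ be the stable system

$$
\dot x_1=-x_1+u,\qquad\dot x_2=-2x_2+2x_1u,\qquad\dot x_3=-(2+\epsilon)x_3+x_2,\qquad y=x_3.
$$

Note that $x_2=x_1^2$.

**Proposition 6.2.** *For this system with $\epsilon=0$ and for $r=2$, the infimum of $J_0$ is zero and is not attained.*

*Proof.* For $\epsilon>0$, the function $z=x_3-x_1^2/\epsilon$ satisfies $\dot z=-(2+\epsilon)z-(2/\epsilon)x_1u$, and $y=z+x_1^2/\epsilon$. So the input–output map of $\mathcal S_\epsilon$ has a stable realization of order two. By Lemma 3.1, $\mathcal S_\epsilon$ depends continuously on $\epsilon$ in the $\mathcal H_2$ norm. Hence $\inf J_0=0$.

Suppose that a system of order two reproduces the output for $\epsilon=0$. Switch the input off at a time $t_0$ and evaluate all states there. Then $y(t_0+t)=e^{-2t}(x_3+tx_1^2)$. The term $te^{-2t}$ forces $\widehat A$ to be similar to a Jordan block with eigenvalue $\lambda\in\{-1,-2\}$. Choose coordinates in which the free motion is $e^{\lambda t}(\xi_1,\xi_2+t\xi_1)$, and write

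$$
\widehat y=c_1\xi_1+c_2\xi_2+q_1\xi_1^2+q_2\xi_1\xi_2+q_3\xi_2^2.
$$

If $\lambda=-2$, comparison of coefficients gives $c_2\xi_1=x_1^2$ and $c_1\xi_1+c_2\xi_2=x_3$ for all inputs. So $c_2\neq0$, and both reduced states are homogeneous of degree two in $u$. This forces $\widehat B=0$ and hence $\widehat y=0$, a contradiction.

If $\lambda=-1$, we obtain

$$
q_3\xi_1^2=0,\qquad q_2\xi_1^2+2q_3\xi_1\xi_2=x_1^2,\qquad q_1\xi_1^2+q_2\xi_1\xi_2+q_3\xi_2^2=x_3.
$$

The second identity shows $\xi_1\not\equiv0$, so $q_3=0$ and $q_2\ne0$. Thus $x_1(t_0)=0$ implies $x_3(t_0)=0$. But $x_3(t_0)=\int_0^{t_0}e^{-2(t_0-s)}x_1(s)^2ds$ is positive for every input that is nonzero on $[0,t_0]$, including those with $x_1(t_0)=0$. ∎

## 7. Conclusion

For mean-square stable BQO systems, we determined the part of the $\mathcal H_2$ error that affects the output, bounded the output by it with a sharp constant, and embedded the optimality conditions of [10] in the family (5.2). For almost every system, each nonzero solution of the original conditions can be improved at the same order with respect to the sharp bound. On suitable open sets of systems, the true output error improves by an arbitrarily large factor.

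Like those of [10], the conditions (5.2) are only necessary for optimality. For $\theta<1$ they involve Sylvester equations of size $(n+n^2)\times(r+r^2)$. We have not developed a large-scale solver for these equations or carried out numerical experiments.
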